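# THE RATE OF CONVERGENCE OF A MODIFIED BARRIER FUNCTION METHOD WITHOUT SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

## Abstract

Jittorntrum and Osborne showed that weighting the logarithmic barrier by the latest multiplier estimates gives an $O(r)$ error when the active gradients are independent and a second-order sufficiency condition holds. We ask what happens at a flat minimum, where the classical barrier can have error of order $r^{1/p}$ with $p$ arbitrarily large. Let the constraints be linear, defining a bounded region with interior, and let $r$ decrease geometrically. Let the objective be a sum of differentiable convex functions of linear forms, or belong to a wider class defined below. If it is analytic or semialgebraic, the distance to the solution set is still $O(r)$. If it only has growth of order $p$, the distance is at most $r\exp(O(\sqrt{\log(1/r)}))$, and we find the exact worst-case order. The results extend to nonlinear constraints of the same class under a rank condition. They fail for general convex analytic objectives.

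## 1. Introduction

Consider the mathematical programming problem (MPP)

$$\min_{x\in S} f(x),\qquad S=\{x\in R^n;\ g_i(x)\ge 0,\ i=1,\dots,m\},\tag{1.1}$$

with optimal value $f^*$, solution set $X^*$ and Lagrangian $L(x,u)=f(x)-\sum_i u_ig_i(x)$. The classical barrier method minimizes $f-r\sum_i\log g_i$ for decreasing values of $r$. The modified algorithm of Osborne [8] and of Jittorntrum and Osborne [7] starts from $u^{(0)}>0$, $r_1>0$ and $c>1$. With $r_k=r_1c^{1-k}$, it computes

$$x^{(k)}\in\arg\min\Big\{f(x)-r_k\sum_{i=1}^m u_i^{(k-1)}\log g_i(x)\Big\},\tag{1.2}$$

$$u_i^{(k)}=r_ku_i^{(k-1)}/g_i(x^{(k)}),\qquad i=1,\dots,m.\tag{1.3}$$

When strict complementarity fails, the error of the classical method rises from order $r$ to order $r^{1/2}$ [6]. The modification was designed to prevent this.

**PROPOSITION 1.** ([7, Theorem 3.1].) *Let the problem functions be twice continuously differentiable. Suppose that $r_1$ is small and that the iterates converge to a Kuhn–Tucker pair $(x^*,u^*)$ at which the active gradients are independent. If $\nabla_x^2L(x^*,u^*)$ is positive definite on the subspace orthogonal to the gradients with $u_i^*>0$, then $\|x^{(k)}-x^*\|=O(r_k)$.*

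The proof depends on the curvature of the Lagrangian. Our question is whether the conclusion does. The following example suggests that the algorithm does much more than remove a square root.

**EXAMPLE 1.1.** Minimize $x_1^p+x_2$ subject to $x_1\ge0$, $x_2\ge0$, where $p\ge4$ is even. The classical minimizer is $((r/p)^{1/p},r)$. For $k\ge2$ the modified algorithm gives

$$(x_1^{(k)})^p=r_k(x_1^{(k-1)})^{p-1},\qquad x_2^{(k)}=r_k .$$

Taking logarithms shows that $x^{(k)}/r_k\to(c^{p-1},1)$. Thus $p$ affects the constant but not the rate. The gain cannot be obtained by relabelling $r$, since the ratio of the two constraint values is unbounded on the classical trajectory and bounded here.

The example is easy because its variables do not interact. We shall allow arbitrary linear constraints and the following class of objectives. For a finite set $\mathcal B=\{b_1,\dots,b_N\}\subset R^n$ and $d\in R^n$, define the closed convex cone

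$$Z(d)=\Big\{\sum_j z_jb_j;\ \ z_j\,b_j^Td\ge0\text{ for every }j\Big\}.$$

**DEFINITION.** *A continuously differentiable function $f$ is* quasi-separable *on a convex set $\Omega$, with respect to $\mathcal B$, if*

$$\nabla f(x')-\nabla f(x)\in Z(x'-x)\qquad\text{for all }x,x'\in\Omega.\tag{1.4}$$

**REMARK 1.1.** Such functions are convex. With $\mathcal B$ allowed to vary, the class is closed under sums and affine substitutions. It contains:

(a) every sum $\sum_j\phi_j(b_j^Tx)$ of differentiable convex functions of linear forms, including convex quadratics and the objectives of $\ell_p$ regression for $1<p<\infty$;

(b) every $C^2$ function whose Hessians are nonnegative combinations of the matrices $b_jb_j^T$, such as $\log\sum_j\exp x_j$, as is seen by integrating the Hessian along a segment;

(c) every $C^2$ function with positive definite Hessian on a compact $\Omega$. This follows from (b), because a compact set of positive definite matrices lies in the convex hull of finitely many positive definite matrices.

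We assume (A1) from now on, and (A2) in Sections 2 and 3.

**(A1)** The $g_i$ are concave and continuously differentiable on $R^n$, the set $S$ is bounded, and some $\hat x$ has $g_i(\hat x)>0$ for all $i$. The function $f$ is convex and continuously differentiable on an open convex set containing $S$.

**(A2)** The constraints are linear, $g_i(x)=a_i^Tx-\beta_i$, and $f$ is quasi-separable on $S$ with respect to $\mathcal B$.

Enlarging $\mathcal B$ if necessary, we suppose that it contains the coordinate vectors. Distances are measured in the maximum norm $\|\cdot\|$, and $d_k=\operatorname{dist}(x^{(k)},X^*)$. We say that $f$ has *growth of order* $p>1$ if, for some $\mu>0$,

$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^p,\qquad x\in S.\tag{1.5}$$

The main result is that, under (A1) and (A2), $d_k=O(r_k)$ for every analytic or semialgebraic $f$ (Theorem 3.1 and Corollary 3.1). No second-order condition, independence of gradients, strict complementarity or uniqueness of the solution is required. If $f$ is only known to satisfy (1.5), then $d_k=O(r_kc^{\sqrt{2(p-1)k}})$, and this order is attained (Theorem 3.2 and Example 5.1). Section 4 treats nonlinear constraints. Example 5.2 shows that quasi-separability cannot simply be omitted.

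The closest earlier result known to us is Proposition 1. It allows nonconvex problems, which we do not consider, but it excludes flat minima. Wright and Orban [12] analyse the classical barrier without independence of the gradients, but retain a second-order condition. Under (1.5) the classical duality gap gives the rate $O(r^{1/p})$, which is sharp by Example 1.1. Polyak's modified barrier method [9], analysed for linear programming by Powell [10], has a similar update, but it shifts the constraints and does not preserve feasibility.

Two of our tools come from elsewhere. Decomposition into elementary vectors [11] is the standard route to proximity theorems in linear and separable convex programming [1, 3, 5], and Lemma 3.1 is a theorem of that type. The cones of matrices in Remark 1.1(b) are those for which Forsgren and Sporre [4] bound weighted least-squares solutions. What is new here is the control of the sequence (1.3), in which a constraint may be nearly active for many iterations and then become slack.

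## 2. Properties of the multiplier estimates

Call $(x,u)$ a *stationary pair* if $x\in S$, $u\ge0$ and $\nabla_xL(x,u)=0$. Complementarity is not required. By (A1) the minima (1.2) exist, and each $(x^{(k)},u^{(k)})$ with $k\ge1$ is a stationary pair. Since $x^{(k)}$ minimizes $L(\cdot,u^{(k)})$,

$$f(x^{(k)})+\sum_iu_i^{(k)}g_i(x)\le f(x)+r_k\|u^{(k-1)}\|_1,\qquad x\in S.\tag{2.1}$$

Taking $x=\hat x$ and using $r_k\to0$ shows that

$$U=\sup_{k\ge0}\max_i u_i^{(k)}<\infty .$$

Taking $x\in X^*$ then gives $f(x^{(k)})\to f^*$, so that $d_k\to0$. These facts use only (A1).

An *elementary vector* of a subspace is a nonzero member of minimal support. Up to scaling there are finitely many.

**LEMMA 2.1.** *Let $V$ be a subspace of $R^q$. Let $\omega\ge1$ bound the ratios $|h_i/h_j|$ of nonzero components in its elementary vectors, and put $\chi=q\omega$. If $y\in V$, $z\in V^\perp$ and $y_iz_i>0$, then there is an index $j$ with*

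$$y_jz_j<0,\qquad |y_j|\ge|y_i|/\chi,\qquad |z_j|\ge|z_i|/\chi .$$

**PROOF.** By [11], $y$ is a sum of at most $q$ elementary vectors $h$ of $V$, each having $h_jy_j>0$ whenever $h_j\ne0$. One of them has $|h_i|\ge|y_i|/q$. For this vector $h_iz_i>0$ and $h^Tz=0$, so some $j$ has $-h_jz_j\ge h_iz_i/q$. Hence $y_jz_j<0$ and $|z_j|\ge|z_i|/(q\omega)$. Also $|y_j|\ge|h_j|\ge|y_i|/(q\omega)$. ∎

Let $G$ be the matrix with rows $b_1^T,\dots,b_N^T,a_1^T,\dots,a_m^T$, and let $\chi$ be the constant of Lemma 2.1 for the range of $G$. Put

$$C=2\chi,\qquad \kappa=C^{m+1}.$$

These constants depend only on the $a_i$ and $\mathcal B$. Below, $\Delta$ denotes a primed value minus the corresponding unprimed value.

**LEMMA 2.2.** *Let $x,x'\in S$, $u,u'\ge0$ and $\varepsilon\ge0$ satisfy*

$$\nabla_xL(x',u')+\varepsilon(x'-x)=\nabla_xL(x,u).\tag{2.2}$$

(a) *If $\Delta g_i\,\Delta u_i<0$, then some $j$ has $\Delta g_j\,\Delta u_j>0$, $|\Delta g_j|\ge|\Delta g_i|/\chi$ and $|\Delta u_j|\ge|\Delta u_i|/\chi$.*

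(b) *If $\varepsilon>0$ and $\Delta x\neq0$, then some $j$ has $\Delta g_j\,\Delta u_j>0$ and $|\Delta g_j|\ge\|\Delta x\|/\chi$.*

**PROOF.** By (1.4) and (2.2),

$$\sum_i\Delta u_i\,a_i\in\varepsilon\Delta x+Z(\Delta x).\tag{2.3}$$

Since $\mathcal B$ contains the coordinate vectors, the left side can be written as $\sum_jz_jb_j$ with every $z_jb_j^T\Delta x\ge0$. If $\varepsilon>0$, this inequality can be taken to be strict for each coordinate vector with $b_j^T\Delta x\ne0$.

Apply Lemma 2.1 to $G\Delta x$ and $(z_1,\dots,z_N,-\Delta u_1,\dots,-\Delta u_m)$. Only a constraint row can give a negative product. Starting from the row $a_i^T$ gives (a). Starting from a coordinate at which $\|\Delta x\|$ is attained gives (b). ∎

For $\rho>0$, define

$$\Phi(x,u;\rho)=\max\{u_i;\ g_i(x)\ge\rho\},\qquad \Phi_k(\rho)=\Phi(x^{(k)},u^{(k)};\rho).$$

An empty maximum is always taken to be zero. The next lemma bounds a multiplier in one stationary pair when its constraint is slack in another.

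**LEMMA 2.3.** *If $(x,u)$ and $(x',u')$ are stationary pairs and $g_i(x')\ge\rho>0$, then*

$$u_i\le C\max\{\Phi(x,u;\rho/C),\ \Phi(x',u';\rho/C)\}.\tag{2.4}$$

**PROOF.** This is immediate if $g_i(x)\ge\rho/2$ or $u_i\le2u_i'$. Otherwise $\Delta g_i>\rho/2$ and $\Delta u_i<-u_i/2<0$. Lemma 2.2(a), with $\varepsilon=0$, gives $j$ such that $\Delta g_j$ and $\Delta u_j$ have the same sign, $|\Delta g_j|\ge\rho/C$ and $|\Delta u_j|\ge u_i/C$. If the sign is positive, then $g_j(x')\ge\rho/C$ and $u_j'\ge u_i/C$. If it is negative, the same bounds hold for $g_j(x)$ and $u_j$. ∎

Suppose that $g_i(x^{(l)})\ge\rho$ for *every* $l\le k$. Then (1.3) gives $u_i^{(k)}\le u_i^{(0)}\prod_{l\le k}(r_l/\rho)$. This is the super fast convergence of [7, Theorem 2.1]. We now show that a bound of the same form follows from slackness at the last iterate alone. Put

$$P_k(\rho)=\prod_{l=1}^k\min\{1,\ r_l/\rho\}.$$

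**THEOREM 2.1.** *Assume* (A1) *and* (A2). *For every $k\ge1$ and $\rho>0$,*

$$\Phi_k(\rho)\le U\,P_k(\rho/\kappa).\tag{2.5}$$

**PROOF.** For $l\ge1$ and $\sigma>0$, let

$$T_l(\sigma)=\sup_{s\ge l}\Phi_s(\sigma),\qquad J_l(\sigma)=\{i;\ g_i(x^{(s)})\ge\sigma\text{ for some }s\ge l\}.$$

The set $J_l(\sigma)$ can only grow when $l$ or $\sigma$ decreases. We first show that, for $l\ge2$,

$$J_l(\sigma)\subseteq J_{l-1}(C\sigma')\quad\Longrightarrow\quad T_l(\sigma)\le\frac{Cr_l}{\sigma}\,T_{l-1}(\sigma').\tag{2.6}$$

Let $s\ge l$ and $g_i(x^{(s)})\ge\sigma$. By (1.3), $u_i^{(s)}\le(r_l/\sigma)u_i^{(s-1)}$. By the inclusion, $g_i(x^{(s')})\ge C\sigma'$ for some $s'\ge l-1$. Lemma 2.3, applied to iterates $s-1$ and $s'$, gives $u_i^{(s-1)}\le CT_{l-1}(\sigma')$. This proves (2.6).

The inclusion always holds with $\sigma'=\sigma/C$, but we cannot afford to lose a factor $C$ at every iteration. Set $\sigma_k=\rho$ and, for $l=k,k-1,\dots,2$, set

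$$\sigma_{l-1}=\begin{cases}\sigma_l&\text{if }J_l(\sigma_l)\subseteq J_{l-1}(C\sigma_l),\\ \sigma_l/C&\text{otherwise.}\end{cases}$$

The sets $F_l=J_l(C\sigma_l)$ satisfy $F_l\subseteq F_{l-1}$. In the second case $F_{l-1}$ contains $J_l(\sigma_l)$, which has a member outside $J_{l-1}(C\sigma_l)$ and hence outside $F_l$. The second case therefore occurs at most $m$ times, and $\sigma_l\ge\rho/C^m$ for all $l$. Now (2.6) gives

$$T_l(\sigma_l)\le\frac{\kappa r_l}{\rho}\,T_{l-1}(\sigma_{l-1}),\qquad 2\le l\le k,$$

while (1.3) gives $T_1(\sigma_1)\le(\kappa r_1/\rho)U$. The indices $l\le k$ with $\kappa r_l<\rho$, if there are any, form an interval ending at $k$. Combining the inequalities for these indices, and using $T_l\le U$, proves (2.5). ∎

Call a sequence *negligible* if it is $O(r_k^M)$ for every $M$. For fixed $\rho$ the sequence $P_k(\rho)$ is negligible, since it is at most $(r_1/\rho)^kc^{-k(k-1)/2}$. Let

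$$I=\{i;\ g_i(x)=0\text{ for all }x\in X^*\},\qquad \nu_k=\max_{i\notin I}u_i^{(k)}.$$

**COROLLARY 2.1.** *Under* (A1) *and* (A2), *the sequence $\nu_k$ is negligible.*

**PROOF.** For $i\notin I$, choose $x^*\in X^*$ with $\rho=g_i(x^*)>0$, and let $u^*$ be a Kuhn–Tucker multiplier. By complementarity, $\Phi(x^*,u^*;\cdot)=0$. Lemma 2.3 gives $u_i^{(k)}\le C\Phi_k(\rho/C)$, and Theorem 2.1 applies. ∎

**REMARK 2.1.** It is enough here that a constraint be inactive at some solution. We have not assumed that $x^{(k)}$ converges, or that it stays away from that constraint.

## 3. Demonstration of the rates of convergence

Two lemmas are needed. The first converts a bound on multipliers into a bound on distance. Put $\alpha=\sum_i\max_S\|\nabla g_i\|_1$.

**LEMMA 3.1.** *If* (1.5) *holds, then for every $k\ge1$ and $\rho>0$,*

$$d_k\le\chi\rho+\big(\alpha\,\Phi_k(\rho)/\mu\big)^{1/(p-1)}.\tag{3.1}$$

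**PROOF.** Let $x=x^{(k)}$. Obtain $u$ from $u^{(k)}$ by setting to zero the components for which $g_i(x)\ge\rho$. Then $t=\nabla_xL(x,u)$ satisfies $\|t\|_1\le\alpha\Phi_k(\rho)$. For $\varepsilon>0$, let $x'$ minimize

$$f(y)-t^Ty+\tfrac12\varepsilon\|y-x\|_2^2$$

over $y\in S$, with Kuhn–Tucker multiplier $u'$. Then (2.2) holds.

Suppose that $\|x'-x\|\ge\chi\rho$. Lemma 2.2(b) gives $j$ with $|\Delta g_j|\ge\rho$ and $\Delta g_j\Delta u_j>0$. If both differences are positive, then $u_j'g_j(x')>0$, contrary to complementarity. If both are negative, then $g_j(x)\ge\rho$ and $u_j>0$, contrary to the definition of $u$. Hence $\|x'-x\|<\chi\rho$.

Letting $\varepsilon\to0$ along a subsequence, we obtain a minimizer $\bar x$ of $f(y)-t^Ty$ on $S$ with $\|\bar x-x\|\le\chi\rho$. Comparison with a nearest point of $X^*$ gives

$$\mu\operatorname{dist}(\bar x,X^*)^p\le f(\bar x)-f^*\le\|t\|_1\operatorname{dist}(\bar x,X^*),$$

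and (3.1) follows. ∎

As in [7, Section 4], we measure the approach to the active constraints by

$$\mathrm{UB}_k=\max_{i\in I}g_i(x^{(k)}),\qquad \mathrm{LB}_k=\min_{i\in I}g_i(x^{(k)}).$$

Note that $\mathrm{UB}_k\le\alpha d_k\to0$. In place of curvature we use the cost of moving away from one constraint. For $i\in I$ and small $\rho\ge0$, let

$$v_i(\rho)=\min\{f(x)-f^*;\ x\in S,\ g_i(x)\ge\rho\}.$$

This function is convex, vanishes at $0$, and is positive for $\rho>0$. Thus $w_i(\rho)=v_i(\rho)/\rho$ is positive and nondecreasing. Our hypothesis is that, for some constant $D\ge2$,

$$v_i(2\rho)\le D\,v_i(\rho)\qquad\text{for all }i\in I\text{ and all small }\rho>0.\tag{3.2}$$

**LEMMA 3.2.** *Assume* (3.2). *There is $\rho_0>0$ such that the following hold for $i\in I$, $0<\rho\le\rho_0$ and $k\ge1$.*

(a) *If $g_i(x^{(k)})\ge\rho$, then $w_i(\rho/(2C))\le C\,\Phi_k(\rho/C)$.*

(b) *If $\rho>C\,\mathrm{UB}_k$, then $u_i^{(k)}\le C\max\{\nu_k,\ Dw_i(\rho)\}$.*

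**PROOF.** For small $\sigma>0$, replace the $i$th constraint of the MPP by $g_i\ge\sigma$, and let $(y,\lambda)$ be a Kuhn–Tucker pair of the new problem. We have $g_i(y)=\sigma$, since otherwise $y$ would be a local, hence global, solution of the MPP with $g_i(y)>0$. Thus $(y,\lambda)$ is a stationary pair with $\lambda_jg_j(y)=0$ for $j\ne i$, and

$$\Phi(y,\lambda;\tau)=\lambda_i\quad(0<\tau\le\sigma),\qquad \Phi(y,\lambda;\tau)=0\quad(\tau>\sigma).$$

Since $y$ minimizes $L(\cdot,\lambda)$, we have $v_i(\tau)\ge v_i(\sigma)+\lambda_i(\tau-\sigma)$. Taking $\tau=0$ and $\tau=2\sigma$ gives

$$w_i(\sigma)\le\lambda_i\le Dw_i(\sigma).$$

For (a), take $\sigma=\rho/(2C)$ and apply Lemma 2.3 with $(y,\lambda)$ unprimed and the $k$th iterate primed. For (b), take $\sigma=\rho$ and exchange the two pairs. In this case every constraint with $g_j(x^{(k)})\ge\rho/C$ lies outside $I$, so $\Phi_k(\rho/C)\le\nu_k$. ∎

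**THEOREM 3.1.** *Assume* (A1), (A2) *and* (3.2). *There is a constant $K$, depending only on the $a_i$, $\mathcal B$, $c$ and $D$, with the following properties.*

(i) *$\mathrm{UB}_k\le Kr_k$ for all large $k$.*

(ii) *If $f$ has growth of some order $p$, then $d_k\le3\chi Kr_k$ for all large $k$.*

(iii) *If $I\neq\varnothing$, then $d_k$ is not $o(r_k)$, and*

$$\limsup_{k\to\infty}\Big(\prod_{l=1}^k\frac{\mathrm{UB}_l}{\mathrm{LB}_l}\Big)^{1/k}\le K^m.$$

**PROOF.** (i) We may suppose that $I\ne\varnothing$. By (3.2) and monotonicity,

$$w_i(\theta\rho)\le D\,\theta^{\log_2D}\,w_i(\rho)\tag{3.3}$$

whenever $\theta\ge1$ and $\theta\rho$ is small. In particular $w_i(r_k)$ is bounded below by a fixed power of $r_k$ for large $k$. Corollary 2.1 therefore gives

$$\nu_k+\nu_{k-1}=o(w_i(r_k)),\qquad i\in I.\tag{3.4}$$

Let $k$ be large, write $\delta=\mathrm{UB}_k$, and suppose that

$$\delta\ge r_k,\qquad \mathrm{UB}_{k-1}\le2c\,\delta.\tag{3.5}$$

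We show that $\delta\le Kr_k$. The constants $K_1,K_2\ge1$ below depend only on $C$, $m$, $c$ and $D$.

Let $i\in I$ satisfy $g_i(x^{(k)})\ge\delta/C^s$, where $0\le s<m$. By Lemma 3.2(a) and (3.3), there is an index $j$ with

$$g_j(x^{(k)})\ge\delta/C^{s+1},\qquad u_j^{(k)}\ge w_i(\delta)/K_1.\tag{3.6}$$

By (3.4) and (3.5), $u_j^{(k)}>\nu_k$, so $j\in I$. Apply Lemma 3.2(b) to this constraint at iteration $k-1$, with $\rho=3cC\delta$. Using (3.3) and (3.4), we obtain

$$u_j^{(k-1)}\le K_2\,w_j(\delta).\tag{3.7}$$

Put $K=K_1K_2C^m$. Substitution of (3.6) and (3.7) in $u_j^{(k)}g_j(x^{(k)})=r_ku_j^{(k-1)}$ gives

$$w_j(\delta)\ge\frac{\delta}{Kr_k}\,w_i(\delta).$$

Start from an index $i_0\in I$ with $g_{i_0}(x^{(k)})=\delta$, and repeat this step for $s=0,\dots,m-1$. If $\delta>Kr_k$, we obtain indices with

$$w_{i_0}(\delta)<w_{i_1}(\delta)<\dots<w_{i_m}(\delta).$$

This is impossible, as there are only $m$ constraints.

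Thus either $\delta\le Kr_k$ or (3.5) fails. In both cases

$$\frac{\mathrm{UB}_k}{r_k}\le\max\Big\{K,\ \frac12\,\frac{\mathrm{UB}_{k-1}}{r_{k-1}}\Big\}.$$

This holds for all large $k$, and (i) follows.

(ii) By (i), $\Phi_k(2Kr_k)\le\nu_k$ for large $k$. With $\rho=2Kr_k$, the last term in (3.1) is therefore negligible.

(iii) For $i\in I$, (1.3) gives

$$\prod_{l=1}^k\frac{r_l}{g_i(x^{(l)})}=\frac{u_i^{(k)}}{u_i^{(0)}}\le\frac{U}{u_i^{(0)}}.\tag{3.8}$$

Hence $\limsup g_i(x^{(k)})/r_k\ge1$, and so $\limsup d_k/r_k\ge1/\alpha$. For large $l$, each number $Kr_l/g_i(x^{(l)})$ with $i\in I$ is at least $1$. Consequently

$$\frac{\mathrm{UB}_l}{\mathrm{LB}_l}\le\prod_{i\in I}\frac{Kr_l}{g_i(x^{(l)})}.$$

Multiplying over $l$ and using (3.8) completes the proof. ∎

**COROLLARY 3.1.** *Assume* (A1) *and* (A2), *and let $f$ be real analytic near $S$ or semialgebraic. Then $f$ has growth of some order $p$, all conclusions of Theorem 3.1 hold, and in particular*

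$$\operatorname{dist}(x^{(k)},X^*)=O(r_k).$$

*The constant $K$ depends only on the $a_i$, $\mathcal B$, $c$ and $p$.*

**PROOF.** The restrictions of $f$ and $\operatorname{dist}(\cdot,X^*)$ to $S$, and the functions $v_i$, are globally subanalytic. We use two facts about such functions [2]. First, if $h_1,h_2$ are continuous on a compact set and $h_2$ vanishes wherever $h_1$ does, then $|h_1|\ge\mu|h_2|^p$ for some $\mu>0$ and $p>1$. This gives (1.5). Second, a positive function on an interval $(0,\rho_0)$ is asymptotic at $0$ to a positive multiple of a power.

Thus $v_i(\rho)\sim\gamma_i\rho^{p_i}$ with $\gamma_i>0$. By (1.5), $v_i(\rho)\ge\mu(\rho/\alpha)^p$, so $p_i\le p$. Hence (3.2) holds with $D=2^{p+1}$. ∎

**REMARK 3.1.** The asymptotic constant does not involve $\mu$, $u^{(0)}$ or the sizes of the optimal multipliers. This extends to flat minima the insensitivity to small multipliers observed in [7]. The iteration from which the bound applies does depend on these data. Our constants are large, we bound $\mathrm{UB}_k/\mathrm{LB}_k$ only in geometric mean, and we do not estimate the work in each minimization.

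Without (3.2) there can be a loss, but it is smaller than any power of $1/r$.

**THEOREM 3.2.** *Assume* (A1), (A2) *and growth of order $p>1$. Then*

$$d_k=O\big(r_k\,c^{\sqrt{2(p-1)k}}\big)=O\Big(r_k\exp\sqrt{2(p-1)\log c\,\log(1/r_k)}\Big).\tag{3.9}$$

**PROOF.** For integers $0\le s<k$,

$$P_k(c^sr_k)=c^{-s(s+1)/2}.\tag{3.10}$$

For large $k$, take $s=\lceil\sqrt{2(p-1)k}\,\rceil$ and $\rho=\kappa c^sr_k$. Theorem 2.1 gives $\Phi_k(\rho)\le Uc^{-(p-1)k}$. The last term in (3.1) is then $O(r_k)$, and the first has the stated order. ∎

## 4. Nonlinear constraints

Linearity was needed only for Lemma 2.2. It can be replaced by a condition on the dependences among the constraint gradients and the vectors $b_j$.

**THEOREM 4.1.** *Assume* (A1), *and let $\Omega=\{x\in S;\ \operatorname{dist}(x,X^*)\le\eta\}$ for some $\eta>0$. Let $f$ and the $-g_i$ be quasi-separable on $\Omega$ with respect to a set $\mathcal B$ containing the coordinate vectors. Let $\mathcal G$ be the set of matrices with rows $b_1^T,\dots,b_N^T,a_1^T,\dots,a_m^T$, where each $a_i$ ranges over the convex hull of $\nabla g_i(\Omega)$. Suppose that each $n\times n$ minor vanishes either everywhere or nowhere on $\mathcal G$.*

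*Then Theorems 3.1 and 3.2 hold without* (A2), *with $\chi$ and $K$ depending on $\mathcal G$ in place of the $a_i$ and $\mathcal B$. So does Corollary 3.1 if each problem function is analytic near $S$ or semialgebraic.*

**PROOF.** Every $G\in\mathcal G$ has rank $n$. An elementary vector of its range vanishes on $n-1$ independent rows, so by Cramer's rule its nonzero components are proportional, up to sign, to $n\times n$ minors of $G$. As $\mathcal G$ is compact, one constant $\chi$ serves in Lemma 2.1 for all of $\mathcal G$.

Let $x,x'\in\Omega$ and $u,u'\ge0$ satisfy (2.2), and put

$$a_i=\int_0^1\nabla g_i(x+\theta\Delta x)\,d\theta,$$

so that $\Delta g_i=a_i^T\Delta x$. Integrating (1.4) for $-g_i$ shows that both $a_i-\nabla g_i(x')$ and $\nabla g_i(x)-a_i$ lie in $Z(\Delta x)$. By (2.2),

$$\sum_i\Delta u_i\,a_i=\varepsilon\Delta x+\Delta\nabla f+\sum_iu_i'\big(a_i-\nabla g_i(x')\big)+\sum_iu_i\big(\nabla g_i(x)-a_i\big).$$

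Hence (2.3) holds, and Lemmas 2.2 and 2.3 are valid for points of $\Omega$.

It remains to check that the points compared in the proofs lie in $\Omega$. By compactness, $\Omega$ contains every feasible point at which $f-f^*$ is small enough. It therefore contains the iterates, once finitely many are discarded and the rest renumbered. It contains the points $y$ of Lemma 3.2, because $v_i(\sigma)\to0$ as $\sigma\to0$. Finally, the point $x'$ of Lemma 3.1 satisfies $f(x')-f^*=O(\|t\|_1+\varepsilon)$, and $t\to0$ in both applications of that lemma. All the required multipliers exist by the strict feasibility of $\hat x$. ∎

**REMARK 4.1.** Suppose that $f$ and the $-g_i$ are separable in the coordinates, that $X^*=\{x^*\}$, and that every square submatrix of the constraint Jacobian at $x^*$ is nonsingular. Under (A1), the hypotheses of Theorem 4.1 then hold for small $\eta$.

With no structural assumption, independence of the active gradients still gives $O(r)$ convergence of the multipliers and twice the classical exponent for the points.

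**THEOREM 4.2.** *Assume* (A1). *Let the problem functions be $C^2$, let $X^*=\{x^*\}$, and let the active gradients at $x^*$ be independent, with multiplier $u^*$. Then $\|u^{(k)}-u^*\|=O(r_k)$. If $f$ also has growth of order $p\ge2$, then $d_k=O(r_k^{2/p})$.*

**PROOF.** Since $x^{(k)}\to x^*$, (1.3) shows directly that $\nu_k$ is negligible. Put

$$h=L(\cdot,u^*),\qquad E_k=h(x^{(k)})-f^*,\qquad e_k=\max_{i\in I}|u_i^{(k)}-u_i^*|.$$

The function $h$ has unconstrained minimum $f^*$ at $x^*$, and its gradient is Lipschitz nearby. Comparison with a short gradient step gives $\|\nabla h(x^{(k)})\|^2=O(E_k)$. Also

$$\nabla h(x^{(k)})=\sum_i(u_i^{(k)}-u_i^*)\nabla g_i(x^{(k)}).$$

Independence therefore gives $e_k^2=O(E_k+r_k^2)$, and in particular $e_k\to0$.

Since $L(x^{(k)},u^{(k)})\le f^*$, we have

$$E_k\le\sum_i(u_i^{(k)}-u_i^*)g_i(x^{(k)}).$$

If $u_i^*>0$, then $g_i(x^{(k)})\sim r_k$ by (1.3). If $u_i^*=0$, the $i$th term equals $r_ku_i^{(k-1)}$. Hence $E_k=O(r_k(e_k+e_{k-1}+r_k))$. It follows that $y_k=e_k/r_k$ satisfies

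$$y_k^2\le M(y_k+y_{k-1}+1)$$

for some constant $M$. This gives a fixed bound for $y_k$ whenever $y_k\ge y_{k-1}$, so the sequence is bounded. Thus $e_k=O(r_k)$, $E_k=O(r_k^2)$ and $\nabla h(x^{(k)})=O(r_k)$.

By the implicit function theorem there is $\tilde x=x^{(k)}+O(r_k)$ at which the constraints with $u_i^*>0$ vanish and the other active constraints keep their values. For large $k$ this point is feasible, and $f(\tilde x)=h(\tilde x)=f^*+O(r_k^2)$. Now apply (1.5) to $\tilde x$. ∎

## 5. Examples

**EXAMPLE 5.1.** We show that (3.9) is sharp for every $p>1$, $c>1$, $r_1>0$ and $u^{(0)}>0$. In particular, growth alone does not give $O(r)$ convergence.

Take $n=1$, $g_1=x$ and $g_2=1-x$. Define

$$k_j=2^{3^j},\qquad s_j=\big\lfloor\sqrt{2(p-1)k_j}-p\big\rfloor,\qquad \rho_j=\tfrac12c^{s_j}r_{k_j}.$$

Choose $j_0$ so that $0<s_j<k_j$ and $2\rho_{j+1}<\rho_j<1$ for $j\ge j_0$. Let $\psi$ be the continuous function which is zero for $x\le0$ and equals $x^{p-1}$ for $x\ge\rho_{j_0}$, and which, for each $j\ge j_0$, equals $\rho_j^{p-1}$ on $[2\rho_{j+1},\rho_j]$ and is linear on $[\rho_{j+1},2\rho_{j+1}]$.

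Then $\psi$ is nondecreasing and $\psi(x)\ge(x/2)^{p-1}$ for $x\ge0$. Thus $f(x)=\int_0^x\psi$ satisfies (A1), (A2) and (1.5), with $X^*=\{0\}$. The stationarity condition is

$$u_1^{(l)}=\psi(x^{(l)})+u_2^{(l)}.$$

Let $j$ be large, write $k=k_j$ and $s=s_j$, and suppose that $x^{(k)}\le\rho_j$. Since $u_2^{(k)}$ is negligible, $u_1^{(k)}\le2\rho_j^{p-1}$. Let $l$ be the last index before $k$ with $x^{(l)}>2\rho_j$, or let $l=0$ if there is none. In either case $u_1^{(l)}\ge\rho_{j-1}^{p-1}$, because $j$ is large. By (1.3) and (3.10),

$$u_1^{(k)}\ge\rho_{j-1}^{p-1}P_k(2\rho_j)=\rho_{j-1}^{p-1}\,c^{-s(s+1)/2}.$$

Compare the two bounds and take logarithms to base $c$. As $k_{j-1}=k^{1/3}$, this gives

$$(p-1)(k-s)-\tfrac12s(s+1)\le O(k^{1/3}).$$

But $(p-1)k\ge\frac12(s+p)^2$, so the left side is at least $s/2$, which has order $k^{1/2}$. This contradiction shows that, for $k=k_j$ and all large $j$,

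$$d_k>\rho_j\ge\tfrac12c^{-p-1}\,r_k\,c^{\sqrt{2(p-1)k}}.$$

**EXAMPLE 5.2.** Convexity cannot replace quasi-separability in Section 3. Let $p\ge4$ be even, and minimize

$$f(x)=x_2+x_1^p+\frac{x_2^2}{2-x_1}\qquad\text{subject to}\quad -1\le x_1\le1,\quad 0\le x_2\le1.$$

The objective is convex and analytic for $x_1<2$, and it has growth of order $p$. The solution is the origin, where only $x_2\ge0$ is active. The multiplier estimate for this constraint tends to $1$, so $x_2^{(k)}\sim r_k$. The other estimates are negligible by (1.3). Stationarity in $x_1$ then shows that

$$p\,(x_1^{(k)})^{p-1}+\Big(\frac{x_2^{(k)}}{2-x_1^{(k)}}\Big)^2$$

is negligible. Therefore

$$x_1^{(k)}\sim-\big(r_k^2/(4p)\big)^{1/(p-1)}.$$

The error has order $r_k^{2/(p-1)}$, so both the $O(r)$ bound and (3.9) fail. For these values of $p$, the exponent $2/p$ in Theorem 4.2 cannot be raised above $2/(p-1)$.

## References

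[1] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming", *Math. Programming* 34 (1986), 251–264.

[2] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Math. J.* 84 (1996), 497–540.

[3] F. Ekbatani, B. Natura and L. A. Végh, "Circuit imbalance measures and linear programming", arXiv:2108.03616 (2021).

[4] A. Forsgren and G. Sporre, "On weighted linear least-squares problems related to interior methods for convex quadratic programming", *SIAM J. Matrix Anal. Appl.* 23 (2001), 42–56.

[5] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization", *J. Assoc. Comput. Mach.* 37 (1990), 843–862.

[6] K. Jittorntrum and M. R. Osborne, "Trajectory analysis and extrapolation in barrier function methods", *J. Austral. Math. Soc. B* 20 (1978), 352–369.

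[7] K. Jittorntrum and M. R. Osborne, "A modified barrier function method with improved rate of convergence for degenerate problems", *J. Austral. Math. Soc. B* 21 (1980), 305–329.

[8] M. R. Osborne, "Topics in optimization" (Report STAN-CS-72-279, Computer Science Department, Stanford University, 1972).

[9] R. Polyak, "Modified barrier functions (theory and methods)", *Math. Programming* 54 (1992), 177–222.

[10] M. J. D. Powell, "Some convergence properties of the modified log barrier method for linear programming", *SIAM J. Optim.* 5 (1995), 695–739.

[11] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$", in *Combinatorial mathematics and its applications* (University of North Carolina Press, 1969), 104–127.

[12] S. J. Wright and D. Orban, "Properties of the log-barrier function on degenerate nonlinear programs", *Math. Oper. Res.* 27 (2002), 585–613.
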